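# Phase Locking and the Least Bias Current in Proportional Neuro-Impulsive Control of Weakly Damped Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** One integrate-and-fire neuron with spikes proportional to the output can semi-globally stabilize any single-input single-output (SISO) linear time-invariant (LTI) plant that is stabilizable by static output feedback. At a fixed threshold, the known design covers initial conditions of size $R$ with a bias current that grows at least linearly in $R$. This paper determines how far that can be improved for unstable minimum-phase plants of relative degree two whose damping is positive and decays like the frequency to the power $-2m$, with $m\ge1$. These plants are stabilized by all large static gains. Nevertheless, every choice of controller parameters produces periodic solutions of arbitrarily large amplitude. For a fixed threshold and bounded spike gain, the least sufficient bias has exact order $R^{\gamma_m}$, where $\gamma_m=\frac13,\frac7{13},\frac58,\frac23,\dots$ tends to $1$. For $m=1$, which includes an inverted pendulum with a viscoelastic damper, the cube-root law needs no bound on the spike gain.

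## I. Introduction

Spiking controllers act through isolated impulses, and they are usually understood by comparison with a continuous controller. This approach goes back to the averaging of pulse-modulated systems [4]. For neurons with fixed-amplitude spikes it gives practical stability [2], [3].

Fernandez Lorden, Petri, Heemels and Franci [1] obtained asymptotic stability by making each spike proportional to the plant output. Their neuron integrates the rectified output plus a bias current $I_b$, and fires at a threshold $\Delta$. For every $\Delta$ and every compact set of initial conditions, they find a stabilizing bias and spike gain $\alpha$. The bias has a cost, since the neuron fires at rate $I_b/\Delta$ even at rest. Their proof confines the effective gain to a fixed interval, which requires $I_b$ to be at least of order $R$ on a ball of radius $R$. They ask how much conservatism can be removed. They also suggest that trajectories may be bounded for all $\Delta$ and $I_b$ when all large gains are stabilizing and $|1-\alpha CB|\le1$.

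We study a class of negative imaginary plants [5], indexed by a damping order $m\ge1$, that meets both of these conditions. Replacing the spike train by its rate gives a globally asymptotically stable loop, and so does fast periodic firing with a suitable gain. The spiking loop, however, exchanges energy with the plant at every zero crossing of the output. The sign of this exchange depends on the phase of the neuron. When the exchange exceeds the damping, the oscillation can lock to the spikes and persist.

The first contribution is an obstruction. For every plant in the class and all $(\Delta,I_b,\alpha)$, there are periodic solutions of arbitrarily large amplitude. Hence neither global stability nor a uniform ultimate bound is possible. The second contribution is a pair of matching bounds. For fixed $\Delta$ and bounded $\alpha$, the least bias is of order $R^{\gamma_m}$, with

$$\gamma_m=\min\Big\{\frac{4m-1}{4m+5},\ \frac{m+2}{m+5}\Big\}.\tag{1}$$

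For $m=1$ the bound on $\alpha$ is unnecessary. Thus the bias of [1] can be reduced by a power of $R$ for each of these plants, but for bounded $\alpha$ no exponent below $1$ serves all of them. We know of no earlier lower bound on the bias needed for a given basin.

Several tools are borrowed. Adding the neuron state to the plant state to cancel jumps is the device of Eilers and coauthors; see [3]. Our higher-order corrections follow the Euler–Maclaurin formula and the modified energies of geometric integration [6]. Resonances caused by varying step sizes appear in [7]. Finding cycles through a sign change of the energy balance is the idea of the subharmonic Melnikov method [8]. Here the estimates must be uniform in the amplitude and in the controller parameters, and the effect comes from the corner of $|y|$ at zero.

Section II fixes notation and Section III states the problem. Section IV gives the intermediate results, which are proved in the Appendix. Section V proves the main theorem, Section VI gives examples, and Section VII concludes.

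## II. Preliminaries

We write $F\lesssim G$ if $F\le cG$ for a constant $c$ that depends only on the plant, unless stated otherwise. We write $F\asymp G$ if also $G\lesssim F$. For a function $z$ on an interval, $\operatorname{Var}z$ is its total variation and $[z]:=2\sup|z|+\operatorname{Var}z$. Hybrid solutions are understood as in [11].

Let $\beta_1$ be the $1$-periodic function equal to $\phi-\frac12$ on $[0,1)$, and let $\beta_{k+1}$ be the zero-mean periodic primitive of $\beta_k$. These are the normalized Bernoulli functions. They satisfy $|\beta_k|\le1$ and

$$\beta_2(0)=\tfrac1{12},\qquad \beta_3(0)=0,\qquad \beta_3(\tfrac14)=-\beta_3(\tfrac34)=\tfrac1{128}.$$

We use Browder's theorem [10]. If $\mathcal X\subset\mathbb R^k$ is nonempty, compact and convex, and $F:[\theta_0,\theta_1]\times\mathcal X\to\mathcal X$ is continuous, then $\{(\theta,z):F(\theta,z)=z\}$ has a connected subset meeting both $\theta=\theta_0$ and $\theta=\theta_1$.

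## III. Control system setup and problem statement

For a plant $\dot x=Ax+Bu$, $y=Cx$, with $x\in\mathbb R^n$, the neuro-impulsive control system (NICS) of [1] is

$$\begin{aligned}\dot x&=Ax, & \dot\xi&=|y|+I_b, &&\xi\in[0,\Delta],\\ x^+&=(I-\alpha BC)x, & \xi^+&=0, &&\xi\ge\Delta,\end{aligned}\tag{2}$$

with $\Delta,I_b,\alpha>0$. Its resting firing rate is $\nu:=I_b/\Delta$.

**Definition 1 (Radius of attraction).** $\mathcal R(\Delta,I_b,\alpha)$ is the supremum of the $R$ such that $\{0\}\times[0,\Delta]$ is stable and attracts every solution with $|x(0)|\le R$ and $\xi(0)\in[0,\Delta]$. It is zero if this set is not asymptotically stable.

**Assumption 2 (Weak damping of order $m$).** The plant is minimal, with transfer function $G=b/a$. The polynomials $a$ and $b$ are monic of degrees $n$ and $n-2$, $b$ is Hurwitz, and $a(0)<0$. For some integer $m\ge1$,

$$\frac1\Omega\operatorname{Im}\frac1{G(j\Omega)}\asymp(1+\Omega^2)^{-m},\qquad\Omega>0.\tag{3}$$

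The left side of (3) is the damping coefficient at frequency $\Omega$. For $\ddot y+c\dot y-y=u$ it would be the constant $c$. Taking $b$ monic only rescales $\alpha$. Section VI gives a plant for every $m$, and Assumption 2 is in force throughout.

The problem is to find the least $I_b$ for which some $\alpha$ gives $\mathcal R>R$.

**Remark 3.** Multiplying $x,\xi,\Delta,I_b$ by a common factor preserves (2), so $\mathcal R/\Delta$ depends only on $\nu$ and $\alpha$. We keep $\Delta$ fixed, as the main theorem of [1] does. Equivalently, we ask which resting rate is needed for a given range $R/\Delta$.

## IV. Energy balance analysis

From now on, divide $x$ and $\xi$ by $I_b$, and set

$$h:=1/\nu,\qquad K:=\alpha/h,\qquad\rho:=1+|y|.$$

The neuron is described by a phase $\phi$, with $\xi/h\equiv\phi \pmod 1$ and $\dot\phi=\rho/h$. It fires when $\phi$ reaches an integer. We write $\beta_k$ for $\beta_k(\phi)$.

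Use controller coordinates $x_k=\zeta^{(k)}$, $0\le k\le n-1$, where $a(\frac d{dt})\zeta=u$ and $y=b(\frac d{dt})\zeta$. Put

$$\eta:=(x_0,\dots,x_{n-3}),\qquad v:=CAx,\qquad f:=CA^2x,\qquad p:=v^2+yf.$$

By (3), $1/G(s)=s^2+O(1)$ at infinity, so $CB=CA^2B=0$ and $CAB=1$. Thus $(\eta,y,v)$ are linear coordinates, and $\dot\eta$ and $f$ are linear in $(\eta,y)$. During flows, $\dot y=v$, $\dot v=f$ and $\frac d{dt}(yv)=p$. A spike changes $v$ to $v-Khy$ and leaves $\eta$ and $y$ unchanged.

**Lemma 4 (Stabilizing gains).** Let $K_{\min}:=-a(0)/b(0)>0$. Then $A-KBC$ is Hurwitz exactly when $K>K_{\min}$. The matrix $A$ has exactly one eigenvalue $\lambda$ in the closed right half-plane, and $\lambda$ is simple and positive.

**Lemma 5 (Storage function).** Let $r:=n-1-m$. Then $1\le r\le n-2$, and there are quadratic forms $S=\frac12v^2+S_0(\eta,y)$ and $D\asymp\sum_{k=1}^rx_k^2$ such that $\dot S=uv-D$ along the plant. For $K>K_{\min}$, the form $S+\frac K2y^2$ is positive definite.

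Define

$$H:=S+K\big(\tfrac12y^2+\tfrac13|y|^3\big).$$

Replacing the spikes by their rate gives the feedback $u=-K\rho y$, for which $\dot H=-D$. If $K>K_{\min}$, LaSalle's principle shows that this loop is globally asymptotically stable. Indeed, $D\equiv0$ forces an equilibrium, at which $(K\rho-K_{\min})y=0$. Periodic firing is also globally stabilizing for such $K$ and small $h$, because $(I-KhBC)e^{Ah}=I+h(A-KBC)+O(h^2)$.

For the NICS, we correct $H$ to remove its jumps at spikes. Let

$$\psi:=\frac1\rho\frac d{dt}\frac p\rho=\frac{\dot p}{\rho^2}-\operatorname{sgn}(y)\frac{pv}{\rho^3},$$

where derivatives are along the flow and $\operatorname{sgn}0=0$, and define

$$\begin{aligned}E_1&:=H-Kh\beta_1yv,\\ E_3&:=E_1+Kh^2\beta_2\frac p\rho+\frac{K^2h^2}6\Big(\frac{y^2}2-h\beta_1\frac{yv}\rho\Big)-Kh^3\beta_3\psi.\end{aligned}$$

**Lemma 6 (Modified energies).** For all $K,h>0$, $E_1$ is continuous along solutions. The function $E_3$ is continuous except at zeros of $y$, where its total jump is at most $2Kh^3|v|^3$ in size. Between spikes and zeros of $y$,

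$$\dot E_1=-D-Kh\beta_1p,\tag{4}$$

$$\dot E_3=-D-3Kh^3\beta_3\frac{v^4}{\rho^4}+Kh^3\,O\big(|x|^3+(1+K)|x|^2\big).\tag{5}$$

The next lemma controls the error terms without counting zero crossings.

**Lemma 7 (Variation bounds).** Consider a solution with $x\neq0$ on an interval of length at most $1$ containing finitely many spikes. Let $X:=\sup|x|$, $\Sigma:=X+\operatorname{Var}v$, and $\rho_\ell:=\max(\rho,\ell)$ for $\ell>0$. Then:

1. $|\int\beta_k\rho z\,dt|\le h[z]$ for every $z$ of bounded variation.
2. $\int\chi(y)v^2dt\lesssim\Sigma\int_{\mathbb R}\chi$ for every bounded integrable $\chi\ge0$, and $\sum_{t:\,y(t)=0}|v(t)|\lesssim\Sigma$.
3. $[p/\rho_\ell]\lesssim X\Sigma/\ell$ and $[v^4/\rho^5]\lesssim X^3\Sigma$.

These errors will be compared with the dissipation. In the following lemma, $\omega$ plays the role of the oscillation frequency.

**Lemma 8 (Dissipation in unit time).** Fix $K>K_{\min}$, and let constants depend on $K$. For all sufficiently small $h$, consider a solution with $H(0)=V^2$, $V>0$, and put $\omega:=\max(1,V^{1/3})$. The solution has finitely many spikes on $[0,1]$, and on this interval

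$$H\asymp V^2,\qquad X\lesssim V,\qquad\Sigma\lesssim V\omega,\qquad\int_0^1D\,dt\gtrsim V^2\omega^{-2m}.$$

For the converse direction, associate with an output amplitude $Y>0$ the quantities

$$\omega:=\sqrt{KY},\qquad V:=\omega Y,\qquad N:=\frac Y{h\omega},\qquad\delta:=hV=\frac{Y^2}N.\tag{6}$$

They are the orders of the frequency, of the crossing speed, of the number of spikes per swing, and of the distance covered at that speed in time $h$. The proof of the next lemma shows that a swing of the cycles we seek dissipates $O(KY^3\omega^{-2m-1})$. At suitable phases, its crossings exchange an energy of order $K\min(\delta^{3/2},\delta^3)$.

**Lemma 9 (Phase-locked cycles).** Consider a sequence of positive triples $(h,K,Y)$ along which $Y,\omega,N\to\infty$, either $\delta\to0$ or $\delta\to\infty$, and

$$\Lambda:=\omega^{2m+1}Y^{-3}\min(\delta^{3/2},\delta^3)\to\infty.\tag{7}$$

For all sufficiently late terms, the NICS has a periodic solution with $\max|y|\asymp Y$ that passes through a state with $|x|\lesssim(1+\alpha)Y$.

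Finally, local stability restricts the spike gain.

**Lemma 10 (Admissible spike gains).** If $\mathcal R>0$, then $\min(1,h)\lesssim\alpha\lesssim\max(1,1/h)$.

## V. Radius of attraction of NICSs

Set

$$\sigma_m:=\max\Big\{\frac6{4m-1},\ \frac3{m+2}\Big\},\qquad\text{so that}\qquad\gamma_m=\frac1{1+\sigma_m}.$$

The first term is the larger one exactly when $m\le2$.

**Theorem 11 (Radius of attraction for weakly damped plants).** Suppose Assumption 2 holds.

(a) For all $\Delta,I_b,\alpha>0$, the NICS (2) has periodic solutions of arbitrarily large amplitude.

(b) For all $\Delta,I_b,\alpha>0$,
$$\mathcal R(\Delta,I_b,\alpha)\lesssim\Delta\big(1+\alpha\nu+\nu^{1+\sigma_m}\big).$$

(c) For each $K>K_{\min}$, there are $c,\nu_0>0$ such that, whenever $\nu\ge\nu_0$,
$$\mathcal R(\Delta,I_b,K/\nu)\ge c\,\Delta\,\nu^{1+\sigma_m}.$$

*Proof.* Write $\sigma=\sigma_m$. By (6),

$$N^2=\frac Y{\alpha h},\qquad\omega=\alpha N,\qquad\Lambda=\omega^{2m+1}\min(N^{-3/2},Y^3N^{-3}).\tag{8}$$

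*(a)* Fix the parameters and let $Y\to\infty$. Then $N,\omega,\delta\to\infty$, and $\Lambda\to\infty$ by (8). Apply Lemma 9.

*(b)* Let $\varrho:=\mathcal R/I_b$, which is finite by (a), and let $Y_*:=h^{-\sigma}+h+\alpha$. The claim is that $\varrho\lesssim Y_*$. Suppose instead that $\varrho/Y_*\to\infty$ along a sequence of parameters, and put

$$L:=(\varrho/Y_*)^{1/3},\qquad Y:=\frac{LY_*}{1+\alpha}\ge L.$$

Along a subsequence, $\delta=h\sqrt K\,Y^{3/2}$ either tends to zero or is bounded below. In the second case, replace $L$ by $L^2$, which makes $\delta\to\infty$. In both cases, $(1+\alpha)Y=o(\varrho)$. After passing to a further subsequence, one of the following holds.

- *$\alpha$ is bounded below.* By Lemma 10, $\alpha h\lesssim1$ when $h\le1$, whereas $\alpha\lesssim1$ and $Y\gtrsim Lh$ when $h\ge1$. Thus $N^2\gtrsim L\to\infty$. Since $\omega=\alpha N$ and $2m+1\ge3$, (8) gives $\omega,\Lambda\to\infty$.

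- *$\alpha\to0$.* Lemma 10 gives $h\to0$ and $K\gtrsim1$. Hence $Y\gtrsim Lh^{-\sigma}$, $\omega\gtrsim Y^{1/2}$, $\delta\gtrsim hY^{3/2}$ and $N\to\infty$. By the definition of $\sigma$,
$$\Lambda\gtrsim\min\big(h^{3/2}Y^{m-1/4},\ h^3Y^{m+2}\big)\to\infty.$$

In either case, Lemma 9 gives a periodic solution with $x\ne0$ through a state of norm $o(\varrho)$. This contradicts Definition 1.

*(c)* Fix $K>K_{\min}$, and let constants depend on $K$. Choose a small $\varepsilon>0$, and then take $h$ sufficiently small, with $\varepsilon h^{-\sigma}\ge1$. Consider a solution with

$$0<H(0)=V^2\le\bar H:=\varepsilon^3h^{-3\sigma}.$$

In the notation of Lemma 8, $\omega^2\le\varepsilon h^{-\sigma}$. Let $W=E_1$ if $m\le2$, and $W=E_3$ if $m\ge3$. We claim that

$$\tfrac12H\le W\le2H\ \text{ on }[0,1],\qquad W(1)\le W(0)-c\,V^2\omega^{-2m}.\tag{9}$$

Suppose $m\le2$. The first part of (9) follows from $|E_1-H|\lesssim hH$. If $V\le1$, the error term in (4) integrates to $O(hV^2)$. If $V\ge1$, take $\ell=\sqrt{hV}$ and split

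$$p=p\,(1-\rho/\rho_\ell)+\rho\,(p/\rho_\ell).$$

The first term vanishes unless $|y|\le\ell$, where $|p|\le v^2+O(\ell X)$. Lemma 7 therefore gives

$$h\Big|\int_0^1\beta_1p\,dt\Big|\lesssim h\ell\Sigma+\frac{h^2X\Sigma}\ell\lesssim(hV)^{3/2}\omega.$$

The ratio of this bound to $V^2\omega^{-2m}$ is $h^{3/2}\omega^{2m-1/2}\le\varepsilon^{m-1/4}$. For small $\varepsilon$ and $h$, Lemma 8 yields (9).

Suppose $m\ge3$. Then $h^3\omega^{2m+4}\le\varepsilon^{m+2}$ and $|E_3-H|\lesssim(h+h^3\omega^3)H$, which gives the first part of (9). By Lemma 7(2), the error terms in (5) and the jumps of $E_3$ contribute at most

$$O\big(h^3(V^2+V^3+X^2\Sigma)\big)=O\big(h^3(V^2+V^3\omega)\big).$$

The ratio to $V^2\omega^{-2m}$ is $O(h^3\omega^{2m+4})=O(\varepsilon^{m+2})$, and (9) follows again.

Now let $H(0)\le\bar H/4$. By induction, (9) applies on every interval $[k,k+1]$, because $H(k)\le2W(k)\le2W(0)\le4H(0)\le\bar H$. Together with Lemma 8, this proves stability. The decrements in (9) are summable, so $H\to0$. Since $H\lesssim|x|^2+|x|^3$, the set $\{H\le\bar H/4\}$ contains a ball of radius $c\,h^{-\sigma}$. In the original units, that radius is $cI_b\nu^\sigma=c\Delta\nu^{1+\sigma}$. ∎

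**Corollary 12 (Least bias current).** Suppose Assumption 2 holds. Fix $\Delta>0$ and $\bar\alpha\in(0,\infty)$; if $m=1$, the value $\bar\alpha=\infty$ is also allowed. Let $I_b^*(R)$ be the infimum of the $I_b$ for which $\mathcal R(\Delta,I_b,\alpha)>R$ for some $\alpha\le\bar\alpha$. Then, for large $R$,

$$I_b^*(R)\asymp\Delta\,(R/\Delta)^{\gamma_m},$$

with constants depending on the plant and on $\bar\alpha$.

*Proof.* Part (c) gives the upper bound, since $K/\nu\le\bar\alpha$ for large $\nu$. For finite $\bar\alpha$, part (b) gives $\mathcal R\lesssim\Delta(1+\nu^{1+\sigma_m})$, and hence the lower bound. For $m=1$ the same estimate holds for every $\alpha$, because $\sigma_1=2$ and, by Lemma 10, $\alpha\nu\lesssim\nu+\nu^2$ whenever $\mathcal R>0$. ∎

An order-optimal design is therefore to fix any $K>K_{\min}$, take $\nu$ to be a sufficiently large multiple of $(R/\Delta)^{\gamma_m}$, and set $\alpha=K/\nu$.

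## VI. Examples

Attach a spring and a dashpot in series to a linearized inverted pendulum. With unit coefficients,

$$\ddot y=y-(y-\eta)+u,\qquad\dot\eta=y-\eta,\qquad G(s)=\frac{s+1}{s^3+s^2-1}.$$

Here $\operatorname{Im}(1/G(j\Omega))=\Omega/(1+\Omega^2)$, so $m=1$ and $K_{\min}=1$. One may take

$$S=\tfrac12\big(v^2-y^2+(y-\eta)^2\big),\qquad D=(y-\eta)^2.$$

Every static gain above $1$ stabilizes this plant, but no NICS stabilizes it globally. For large $\nu$, the best radius over all spike gains is of order $\Delta\nu^3$. A resting rate of order $(R/\Delta)^{1/3}$ is thus necessary and sufficient.

Every damping order occurs. Let $Z_m$ be the principal part of $2(1-s^2)^{-m}$ at $s=-1$, so that $Z_m(s)+Z_m(-s)=2(1-s^2)^{-m}$. Define

$$1/G_m(s):=s^2-1+sZ_m(s).$$

Then $b=(s+1)^m$, $n=m+2$, $a(0)=-1$, and the two sides of (3) are equal. The pendulum above is $G_1$. The exponents are as follows.

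| $m$ | 1 | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\gamma_m$ | $1/3$ | $7/13$ | $5/8$ | $2/3$ | $7/10$ | $\to1$ |

## VII. Conclusion

For the plants of Assumption 2, the semi-global result of [1] cannot be made global. At a fixed threshold, its bias can be reduced to order $R^{\gamma_m}$, and no further when the spike gain is bounded or $m=1$. The limit is set by cycles that are absent from both the rate model and periodic firing.

Three questions remain open. For $m\ge2$, our bounds match when $\alpha=O(\nu^{\sigma_m})$, and we have not excluded an improvement from larger spike gains. We have not determined the stability of the cycles. Finally, the cycles exclude a uniform ultimate bound, but they do not decide whether each individual trajectory is bounded, as suggested in [1].

## Appendix: Proofs

**Proof of Lemma 4.** The function $P:=1/G$ is holomorphic on the closed right half-plane, and $P(s)=s^2+p_0+O(1/s)$ with $p_0$ real. Its imaginary part vanishes on $[0,\infty)$, is positive on the positive imaginary axis, and has nonnegative lower limit at infinity in the first quadrant. By the minimum principle, it is positive inside that quadrant. By Hopf's lemma, $P'>0$ on $(0,\infty)$.

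In the closed right half-plane, $P$ is therefore real only on $[0,\infty)$, where it increases from $-K_{\min}$ to $\infty$. Both claims follow by solving $P(s)=-K$. ∎

**Proof of Lemma 5.** We use the standard construction by quadratic differential forms [9]. By (3), the even polynomial

$$\Pi(\Omega):=\Omega\operatorname{Im}\big(a(j\Omega)b(-j\Omega)\big)$$

satisfies $\Pi\asymp\Omega^2(1+\Omega^2)^{r-1}$. Hence $r\ge1$, and $r\le n-2$ because $m\ge1$. For small $\epsilon>0$, spectral factorization gives

$$\Pi=\epsilon\sum_{k=1}^r\Omega^{2k}+|l(j\Omega)|^2,$$

with $l$ real, $\deg l\le r$ and $l(0)=0$. Set $D:=\epsilon\sum_{k=1}^rx_k^2+(l(\frac d{dt})\zeta)^2$.

Every product $\zeta^{(i)}\zeta^{(k)}$ in $uv-D$ equals the derivative of a quadratic form in $x$, plus possibly a signed square. Thus $uv-D=\dot S+\sum c_kx_k^2$. For $\zeta=\cos\Omega t$, both $uv$ and $D$ have mean $\Pi(\Omega)/2$, so all $c_k$ vanish. Comparing coefficients of $u$ gives $\partial S/\partial v=v$.

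Under $u=-Ky$ with $K>K_{\min}$, the initial value of $S+\frac K2y^2$ equals $\int_0^\infty D\,dt$. This vanishes only if $\zeta$ is constant, and hence zero. ∎

**Proof of Lemma 6.** At a spike, let $\bar v$ be the mean of the two values of $v$. The function $\beta_1$ passes from $\frac12$ to $-\frac12$, so $-\beta_1v$ jumps by $\bar v$. Since $S$ jumps by $-Khy\bar v$, the energy $E_1$ is continuous.

Since $f$ is continuous, $p$ jumps by $-2Khy\bar v$. As $\beta_2(0)=\frac1{12}$, the second term of $E_3$ jumps by $-K^2h^3y\bar v/(6\rho)$, and the third term cancels this. The last term vanishes at spikes. At zeros of $y$, the only discontinuity comes from the term $\operatorname{sgn}(y)v^3$ in $\psi$.

During flows, $h\dot\beta_1=\rho$ and $h\dot\beta_{k+1}=\rho\beta_k$. This gives (4) and

$$\dot E_3=-D-Kh^3\beta_3\dot\psi-\frac{K^2h^3}6\beta_1\Big(\frac{v^2}{\rho^2}+\frac{yf}\rho\Big),$$

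where

$$\dot\psi=\frac{\ddot p}{\rho^2}-\operatorname{sgn}(y)\frac{3\dot pv+pf}{\rho^3}+\frac{3pv^2}{\rho^4}.$$

Now (5) follows because $p,\dot p,\ddot p$ are quadratic forms in $x$, $p=v^2+yf$, and $|y|\le\rho$. ∎

**Proof of Lemma 7.** For (1), integrate $\beta_k\rho=h\dot\beta_{k+1}$ by parts.

For (2), let $\Xi$ be the primitive of $\chi$ vanishing at zero, and integrate $\int v\,d\Xi(y)$ by parts. By observability and analyticity of the flow, $y$ has finitely many zeros. Between consecutive zeros $t_1<t_2$, the mean of $v$ is zero, so $|v(t_1)|\le\operatorname{Var}_{[t_1,t_2]}v$. Summing proves the second bound.

For (3), note that $\operatorname{Var}x\lesssim\Sigma$, so $[p]\lesssim X\Sigma$ and $[v^4]\lesssim X^3\Sigma$. Differentiating the denominators contributes

$$\int\frac{|pv|}{\rho_\ell^2}\,dt\lesssim X\int\frac{v^2}{\rho_\ell^2}\,dt+\frac{X^2}\ell,\qquad\int\frac{|v|^5}{\rho^6}\,dt\le X^3\int\frac{v^2}{\rho^6}\,dt.$$

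Apply (2), using $\int_{\mathbb R}\rho_\ell^{-2}dy\le4/\ell$. ∎

**Proof of Lemma 8.** By Lemma 5, $H\asymp|x|^2+|y|^3$. For small $h$, $E_1\asymp H$, and (4) gives $|\dot E_1|\lesssim E_1$. Thus, up to time $1$,

$$H\asymp V^2,\qquad|x|\lesssim V,\qquad|y|\lesssim V/\omega\le\omega^2.$$

There are $O(\omega^2/h)$ spikes, each changing $v$ by $O(hV/\omega)$. Hence $\Sigma\lesssim V\omega$.

If the dissipation bound fails, there is a sequence of solutions with $h\to0$ and $\int_0^1D=o(V^2\omega^{-2m})$. In the norm of $L^1(0,1)$, we then have $\|x_k\|_1=o(V\omega^{-m})$ for $1\le k\le r$. We use the interpolation inequality

$$\|z^{(i)}\|_1\lesssim\tau^{-i}\|z\|_1+\tau^{m+1-i}\operatorname{Var}z^{(m)},\qquad0\le i\le m,\quad0<\tau\le1.$$

It follows by comparing $z$ with its Taylor polynomial of degree $m$ on intervals of length about $\tau$. Take $z=x_r$, so that $z^{(m)}=x_{n-1}$, and take $\tau=\epsilon/\omega$ with $\epsilon$ arbitrarily small. We obtain

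$$\|x_{n-1}\|_1=o(V),\qquad\|x_k\|_1=o(V/\omega)\quad(1\le k\le n-2).$$

Consequently $x_0$ is constant up to $o(V/\omega)$. For a constant $\bar y=O(V/\omega)$, we have in $L^1$

$$y=\bar y+o(V/\omega),\qquad f=K_{\min}\bar y+o(V/\omega),\qquad v=o(V).$$

The function $v-Kh\beta_1y$ is continuous, with derivative $f-K\rho y-Kh\beta_1v$. Test this identity against a fixed smooth function of integral $1$ supported in $(0,1)$. On the range of $y$, the map $y\mapsto\rho y$ has Lipschitz constant $O(\omega^2)$, so

$$(K-K_{\min})\bar y+K\bar y|\bar y|=o(V\omega).$$

Both terms on the left have the same sign. The first gives $\bar y=o(V/\omega)$ when $V\le1$, and the second gives it when $V\ge1$. Therefore

$$\int_0^1H\,dt\lesssim V\|x\|_1+(V/\omega)^2\|y\|_1=o(V^2),$$

which contradicts $H\asymp V^2$. ∎

**Proof of Lemma 9.** Take initial data

$$y(0)=0,\quad v(0)=wV,\quad\eta(0)=\eta_0,\quad\phi(0)=\theta,$$

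with $w\in[1,2]$, $|\eta_0|\le Y$ and $\theta\in[\frac14,\frac34]$. All limits below are uniform in these data.

*Step 1: one swing.* Put $\tau=\omega t$, $\hat y=y/Y$, $\hat v=v/V$ and $\hat z=\hat v-\beta_1\hat y/N$. The variable $\hat z$ is continuous. With primes denoting $d/d\tau$,

$$\hat y'=\hat z+\frac{\beta_1\hat y}N,\qquad\hat z'=-\hat y\Big(|\hat y|+\frac1Y\Big)+\frac f{\omega^2Y}-\frac{\beta_1\hat v}N,\qquad\phi'=N\Big(|\hat y|+\frac1Y\Big).$$

Also, $(\eta/Y)'$ is $\omega^{-1}$ times a linear function of $(\eta/Y,\hat y)$. By Grönwall's inequality, $(\hat y,\hat v)$ approaches $(q,q')$ uniformly on bounded intervals, where

$$q''=-q|q|,\qquad q(0)=0,\qquad q'(0)=w.$$

The function $q$ returns to zero with slope $-w$. By scaling, the area under its first arch is $c_0w^{1/3}$ for an absolute constant $c_0>0$. Hence $y$ has a first positive zero $T\asymp1/\omega$, which is transversal, and

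$$v(T)=-(w+o(1))V,\qquad\phi(T)-\theta=(c_0w^{1/3}+o(1))N,\qquad|\eta(T)-\eta_0|\lesssim Y/\omega.$$

On $[0,T]$ we have $\max y\asymp Y$ and $|\eta|,|f|\lesssim Y$. There are $O(N)$ spikes, each of size $O(V/N)$, so $X\le\Sigma\lesssim V$.

With $\phi$ as independent variable, the equations for $(\tau,\eta,\hat y,\hat z)$ are locally Lipschitz in the state and piecewise continuous in $\phi$. The values at $T$ therefore depend continuously on $(\theta,w,\eta_0)$.

*Step 2: matching the phase and the internal state.* Choose integers $M$ with $M/N\to c_0(3/2)^{1/3}$. Let $\pi$ be the projection onto $[1,2]$. For each $\theta$, the map

$$(w,\eta_0)\mapsto\Big(\pi\big(w+M+\theta-\phi(T)\big),\ \tfrac12\big(\eta_0-\eta(T)\big)\Big)$$

sends $[1,2]\times\{|\eta_0|\le Y\}$ into itself. The quantity $M+\theta-\phi(T)$ is positive at $w=1$ and negative at $w=2$. Thus every fixed point satisfies

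$$\phi(T)=\theta+M,\qquad\eta(T)=-\eta_0.\tag{10}$$

By Browder's theorem, a connected set of fixed points joins $\theta=\frac14$ to $\theta=\frac34$.

At a fixed point, each $x_k$ with $k\le n-3$ has opposite values at $0$ and $T$, so $\sup|x_k|\le T\sup|x_{k+1}|$. Since $|x_{n-2}|\lesssim Y$, we get $|x_k|\lesssim Y\omega^{1-m}$ for $k\le r$. By (7),

$$\int_0^TD\,dt\lesssim KY^3\omega^{-2m-1}=o\big(K\min(\delta^{3/2},\delta^3)\big).\tag{11}$$

Let $Q:=v(T)^2-v(0)^2$. By (10), $E_1(T)-E_1(0)=Q/2$. We show that, at fixed points, $Q>0$ when $\theta=\frac14$ and $Q<0$ when $\theta=\frac34$.

*Step 3: the case $\delta\to\infty$.* Fix $s_0>0$, and put $\ell=s_0\sqrt{w\delta}$. Since $\ell/Y\to0$, the set $\{y\le\ell\}$ in $[0,T]$ consists of an initial and a final interval. On the interval between them, $\rho=\rho_\ell$, and Lemma 7 gives

$$h\Big|\int\beta_1p\,dt\Big|\lesssim\frac{h^2V^2}\ell\lesssim\frac{\delta^{3/2}}{s_0}.$$

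On the two end intervals, $|v|=(w+o(1))V$ and $p=(1+o(1))v^2$. Write $y=s\sqrt{w\delta}$. Integrating $|d\phi/dy|=\rho/(h|v|)$ and using (10), the phase is $\theta+s^2/2+o(1)$ on the initial interval and $\theta+M-s^2/2+o(1)$ on the final one. By dominated convergence, their contribution to $h\int\beta_1p\,dt$ is

$$(w\delta)^{3/2}\Big(\int_0^{s_0}\big(\beta_1(\theta+\tfrac{s^2}2)+\beta_1(\theta-\tfrac{s^2}2)\big)\,ds+o(1)\Big).$$

The integrand equals $-\frac12\operatorname{sgn}\cos(\pi s^2)$ almost everywhere for $\theta=\frac14$, and its negative for $\theta=\frac34$. Moreover,

$$\Gamma:=\int_0^\infty\operatorname{sgn}\cos(\pi s^2)\,ds=\sqrt{\tfrac12}-\Big(\sqrt{\tfrac32}-\sqrt{\tfrac12}\Big)+\Big(\sqrt{\tfrac52}-\sqrt{\tfrac32}\Big)-\cdots$$

is positive, since the terms alternate and decrease strictly to zero. Pass to the limit along the sequence, and then let $s_0\to\infty$. Equations (4) and (11) give

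$$Q=\pm K(w\delta)^{3/2}(\Gamma+o(1)),$$

with the plus sign at $\theta=\frac14$ and the minus sign at $\theta=\frac34$.

*Step 4: the case $\delta\to0$.* Integrate (5) over $(0,T)$, where $y>0$. By Lemma 7,

$$h^3\Big|\int_0^T\beta_3\frac{v^4}{\rho^4}\,dt\Big|\le h^4[v^4/\rho^5]\lesssim\delta^4.$$

The remainder in (5) contributes $O\big(Kh^3T(V^3+(1+K)V^2)\big)$. This is $o(K\delta^3)$, because $T\to0$, $V\to\infty$ and $KT/V\lesssim Y^{-2}$. With (11), we obtain $E_3(T^-)-E_3(0^+)=o(K\delta^3)$.

At both ends, $y=0$, $p=v^2$ and $\psi=-v^3+O(V^2)$. Using (10), we therefore also have

$$E_3(T^-)-E_3(0^+)=\big(\tfrac12+Kh^2\beta_2(\theta)\big)Q-2K(w\delta)^3\big(\beta_3(\theta)+o(1)\big).$$

Since $Kh^2=\delta^2/Y^3\to0$, it follows that

$$Q=4K(w\delta)^3\big(\beta_3(\theta)+o(1)\big).$$

This is positive at $\theta=\frac14$ and negative at $\theta=\frac34$.

*Step 5: closing the orbit.* By connectedness, some fixed point has $Q=0$. For it, $x(T)=-x(0)$ and $\phi(T)=\phi(0)+M$. The NICS is invariant under $x\mapsto-x$, so this solution has period $2T$. At the maximum of $y$, the velocity either vanishes or changes sign in a spike of size $\alpha y$. At that time, $|x|\lesssim(1+\alpha)Y$. ∎

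**Proof of Lemma 10.** Near the origin, the dwell time is $h+O(|x|)$. The map between successive post-spike states is therefore $\Phi x+O(|x|^2)$, where $\Phi=(I-\alpha BC)e^{Ah}$. Stability requires all eigenvalues of $\Phi$ to lie in the closed unit disk.

Put $\mu=e^{\lambda h}$. Let $g_\lambda\ne0$ be the residue of $G$ at $\lambda$, and let $\lambda_2,\dots,\lambda_n$ be the other eigenvalues of $A$. Letting $z\to\mu$ in

$$\det(zI-\Phi)=\det(zI-e^{Ah})\big(1+\alpha Ce^{Ah}(zI-e^{Ah})^{-1}B\big)$$

gives

$$|\det(\mu I-\Phi)|=\alpha|g_\lambda|\,\mu\prod_{i\ge2}|\mu-e^{\lambda_ih}|\asymp\alpha\mu(\mu-1)^{n-1},$$

uniformly in $h>0$. The left side lies between $(\mu-1)^n$ and $(\mu+1)^n$. This proves $\alpha\gtrsim\min(1,h)$, and it bounds $\alpha$ when $h$ is bounded away from zero.

For small $h$, we have $Ce^{Ah}B\ge h/2$ and $|\operatorname{tr}e^{Ah}-\alpha Ce^{Ah}B|=|\operatorname{tr}\Phi|\le n$. Hence $\alpha\lesssim1/h$. ∎
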